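# One Control Field for All Dimensions: Random Slices of Isotropic Evolution PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural control approximates the solution operator of an evolution partial differential equation (PDE) by a vector field on the parameter space of a reduced-order model. The field is trained anew in each spatial dimension $d$. We prove that, for large classes of isotropic equations, one fixed dimension is enough. We construct a random map, called a slice, from the $k$-dimensional torus into the $d$-dimensional torus or Gaussian space, and show that restriction to the slice nearly commutes with the evolution. The main theorem treats uniformly parabolic quasilinear equations with scalar diffusivity, whose lower-order term is Lipschitz in $u$, $|\nabla u|$ and one directional derivative. For every square-integrable initial value, the root-mean-square error is $O(k^{-1/2})$ with a constant independent of $d$, and this rate is optimal. For drift-free equations with $x$-independent coefficients, a control field that is accurate on slices of dimension $O(\varepsilon^{-2})$ therefore gives accuracy $\varepsilon$ in every dimension, with one ODE solve per evaluation point. For $H^1$ initial values such a field exists with at most $5^k$ parameters. We also prove dimension-independent bounds for Schrödinger and wave equations with Lipschitz nonlinearities and $H^2$ data. On the torus we obtain slower rates for certain degenerate and fully nonlinear equations.

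## 1. Introduction

The solution operator of an evolution PDE sends each initial value to the corresponding solution. Gaby, Ye and Zhou [1] proposed to approximate it in high dimensions by *neural control*. One represents the solution of $\partial_tu=F[u]$ by a model $\varphi_\theta$ with $\theta\in\mathbb R^m$ and learns a field $V$ such that

$$\nabla_\theta\varphi_\theta\cdot V(\theta)\approx F[\varphi_\theta].\tag{1.1}$$

A new initial value then costs one fit and one solve of the ODE $\dot\theta=V(\theta)$.

The aim is to treat arbitrary initial values in high dimensions, and two obstacles stand in the way. First, (1.1) must be achieved separately in each dimension $d$, and nothing is assumed or proved in [1] about the cost of doing so. Second, the set of initial values is itself very large. A continuous fit of the unit ball of $H^1$ to accuracy $\varepsilon$ needs at least $\binom dN$ parameters with $N\approx\varepsilon^{-2}$ (Remark 4.2).

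We show that both obstacles can be avoided for isotropic equations. To evaluate the solution at $x$, pass a random $k$-dimensional torus through $x$, restrict the initial value to it, and solve the equation on that torus. The error depends on $k$ and not on $d$. The initial value need not have any low-dimensional structure, and the equation need not be linear. Each evaluation poses the same $k$-dimensional equation with a new initial value, which is the task neural control was designed for.

Our contributions are the following.

1. We prove the error bound $Ck^{-1/2}$ for uniformly parabolic quasilinear equations satisfying Assumption 1 below, with measurable coefficients and arbitrary $L^2$ initial values (Theorem 3.5). No random map from $\mathbb T^k$ has a better rate, even for the heat equation (Theorem 4.3).

2. For drift-free equations with $x$-independent coefficients, we transfer any control field from dimension $k$ to all dimensions without retraining (Corollary 3.6). For networks with a Gaussian first layer, the test error in dimension $d\in k\mathbb N$ exceeds the test error in dimension $k$ by at most $Ck^{-1/2}$ (Corollary 3.7). For $H^1$ initial values we exhibit a field with at most $5^k$ parameters (Theorem 4.1).

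3. We extend the reduction to the equations in Table 1, and to point values of semilinear equations on $\mathbb R^d$.

**Table 1.** Root-mean-square error of one slice. All constants are independent of $d$.

| Equation | Initial value | Rate | Theorem |
|---|---|---|---|
| Uniformly parabolic, scalar diffusivity | $L^2$ | $k^{-1/2}$ | 3.5 |
| Schrödinger or wave, Lipschitz nonlinearity | $H^2$, resp. $H^2\times H^1$ | $k^{-1/2}$ | 5.2 |
| Total variation and $p$-Laplace flows, $p\le2$, periodic | $H^1$ | $k^{-1/4}$ | 5.3 |
| $\partial_tu=\Delta\beta(u)$, $\beta$ monotone and Lipschitz, periodic (space-time error of $\beta(u)$) | $L^2$ | $k^{-1/4}$ | 5.4 |
| Fully nonlinear equations (5.2), periodic | $H^1$ | $k^{-1/12}$ | 5.5 |

Section 2 reviews earlier work. Section 3 presents the method and its error analysis. Section 4 treats parameter counts and optimality, Section 5 treats the other equations, and Section 6 concludes. The paper is theoretical and reports no experiments.

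## 2. Related Work

### 2.1. Neural networks for high-dimensional PDEs

Networks whose size is polynomial in $d$ and $1/\varepsilon$ approximate solutions of semilinear heat equations when the data admit such networks [3, 4]. The proofs use multilevel Picard methods; see [5] for recent progress on gradient-dependent nonlinearities. These results rest on a Feynman–Kac representation. Schemes that evolve network parameters in time [6, 7] apply more widely, but their accuracy depends on the residual in (1.1) being small in dimension $d$.

### 2.2. Solution operators and transfer between dimensions

The error bound of [1] assumes that (1.1) can be satisfied. Gaby and Ye [2] establish this for Sobolev data in each fixed dimension. For neural operators, the recent bounds of Schaeffer [8] contain a data term whose exponent is proportional to $d$.

The closest work in aim is that of Gregory, Kevrekidis, Blum-Smith and Villar [9]. They identify solution operators in different dimensions on initial values that are embedded from the lower dimension, control perturbations of such data, and use this as a warm start for training. Levin and Chandrasekaran [10] compare inputs of different sizes through random sampling maps.

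### 2.3. Random dimension reduction

Our results are analogues of the Johnson–Lindenstrauss lemma [11]. The periodic slice uses the signed hashing matrix of [12], and Peres [13] used a similar random grouping of variables to study noise sensitivity. Estimate (3.1) below is the variance bound of randomized trace estimation [14], which is used in [15] to evaluate PDE residuals of $d$-dimensional networks.

The closest work in technique is that of Ghazi, Kamath and Raghavendra [16]. They restrict low-degree polynomials on Gaussian space to a random low-dimensional sphere and approximately preserve their noise correlations. Proposition 3.3 borrows the idea of a flux corrector from homogenization [17].

### 2.4. Differences from existing approaches

In contrast to [9], we allow initial values that depend on all $d$ variables in an arbitrary way, and no training takes place in dimension $d$. In contrast to [15], we solve a closed equation in $k$ variables. In contrast to [16], we preserve a nonlinear evolution and need no bound on the degree. No stochastic representation of the solution is used, which is why dispersive and degenerate equations are within reach. We know of no earlier theorem of this kind for nonlinear evolution equations.

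## 3. Proposed Method

### 3.1. Random slices

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. The state space $(M,\mu)$ is one of the following:

- $\mathbb T^d$ with the uniform probability measure, where $\operatorname{div}_\mu p=\operatorname{div}p$;
- $\mathbb R^d$ with the standard Gaussian measure, where $\operatorname{div}_\mu p=\operatorname{div}p-x\cdot p$.

Put $\Delta_\mu=\operatorname{div}_\mu\nabla$. We write $|\cdot|$ for Euclidean and Frobenius norms. For functions on $M$, $\|\cdot\|$ is the norm of $L^2(\mu)$. Random functions on $\mathbb T^k$ form a Hilbert space $\mathcal H$ with $\|w\|^2=\mathbb E\int|w|^2ds$, where $ds$ has total mass one. Throughout,

$$\delta=\sqrt{2/k}.$$

**Definition 3.1.** A *slice* is the following random map $X:\mathbb T^k\to M$.

If $M=\mathbb T^d$, take independently a uniform point $y\in\mathbb T^d$, uniform signs $\sigma_1,\dots,\sigma_d$, and a uniform map $h:\{1,\dots,d\}\to\{1,\dots,k\}$. Set
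$$X(s)=y+As,\qquad (As)_i=\sigma_is_{h(i)}.$$
If $k$ divides $d$, we may instead take $h$ uniform among the maps with equal fibres. We call such a slice *balanced*.

If $M=\mathbb R^d$, take independent standard Gaussian vectors $Y_j,Z_j\in\mathbb R^d$ and set
$$X(s)=k^{-1/2}\sum_{j=1}^k(Y_j\cos s_j+Z_j\sin s_j).$$
Then $\operatorname{Cov}(X(s),X(s'))=\rho(s-s')I$, where $\rho(s)=k^{-1}\sum_j\cos s_j$.

In both cases the law of $X$ is invariant under shifts of $s$. For fixed $s$, the point $X(s)$ has law $\mu$ and is independent of the $d\times k$ matrix $B=DX(s)$. For every $d\times d$ matrix $H$,

$$\mathbb E\operatorname{tr}(B^\top HB)=\operatorname{tr}H,\qquad \mathbb E|\operatorname{tr}(B^\top HB)-\operatorname{tr}H|^2\le\delta^2|H|^2.\tag{3.1}$$

Indeed, on the torus the difference equals $\sum_{i<j}(H_{ij}+H_{ji})\sigma_i\sigma_j\mathbf 1_{h(i)=h(j)}$. Its terms are centered and orthogonal, and $\mathbb P(h(i)=h(j))\le1/k$. In the Gaussian case the trace is a sum of $k$ independent quadratic forms, each of variance at most $2|H|^2/k^2$.

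Taking $H$ of rank one and using $|a-b|\le|a^2-b^2|/b$ for $a\ge0$, $b>0$, we get

$$\mathbb E|B^\top p\cdot B^\top q-p\cdot q|^2\le\delta^2|p|^2|q|^2,\qquad \mathbb E\big(|B^\top p|-|p|\big)^2\le\delta^2|p|^2.\tag{3.2}$$

### 3.2. Proposed methodology

Fix a model $\varphi_\theta$ on $\mathbb T^k$, a fitting rule, and a control field $V$ for the $k$-dimensional equation. None of them depends on $d$.

**Algorithm 1** (solution operator in dimension $d$).
*Input:* an initial value $g$ on $M$ and a point $(t,x)$.

1. Draw $s\in\mathbb T^k$ uniformly, and draw a slice conditioned on $X(s)=x$.
2. Fit $\varphi_{\theta_0}$ to $g\circ X$.
3. Solve $\dot\theta=V(\theta)$ up to time $t$.

*Output:* $\hat u(t,x)=\varphi_{\theta_t}(s)$.

The conditioning is explicit. On the torus, take $y=x-As$. In the Gaussian case, draw an unconditioned slice $\tilde X$ and take $X=\tilde X+\rho(\cdot-s)(x-\tilde X(s))$. If $x$ has law $\mu$, then $X$ is a slice independent of $s$. Therefore

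$$\mathbb E\|\hat u(t)-u(t)\|^2=\|\varphi_{\theta_t}-u(t)\circ X\|^2.\tag{3.3}$$

### 3.3. Error analysis

#### 3.3.1. Restriction of functions and fluxes

For a function $v$ and a vector field $p$ on $M$, define
$$Jv=v\circ X,\qquad Kp=DX^\top(p\circ X).$$
Both maps are isometries, $\nabla_sJ=K\nabla$, and $J$ commutes with pointwise nonlinearities. Only the divergence produces a defect. Since $\Delta_sX=0$ on the torus and $\Delta_sX=-X$ in the Gaussian case, the chain rule gives

$$Rp:=\operatorname{div}_sKp-J\operatorname{div}_\mu p=\operatorname{tr}\big(B^\top\nabla p(X)B\big)-\operatorname{tr}\nabla p(X).\tag{3.4}$$

By (3.1), $\|Rp\|\le\delta\|\nabla p\|$, and $Rp$ is orthogonal to the range of $J$. The flux of a weak solution need not have a derivative, so we must remove the derivative from this bound.

For $\lambda=0,1,2,\dots$ let $E_\lambda=\ker(\Delta_\mu+\lambda)$. We decompose vector fields and $\mathcal H$ accordingly.

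- On the torus, $F_\lambda=E_\lambda^d$, and $\mathcal H_\lambda$ is spanned by the functions $c(A,s)e^{in\cdot y}$ with $|n|^2=\lambda$.
- In the Gaussian case, $F_\lambda=E_{\lambda-1}^d$ and $F_0=\{0\}$. The space $\mathcal H_\lambda$ is the tensor product of $L^2(\mathbb T^k)$ with the $\lambda$th Wiener chaos of $(Y,Z)$.

These are orthogonal decompositions. The operators $\nabla$, $\operatorname{div}_\mu$, $J$, $K$ and all Fourier multipliers in $s$ preserve the index $\lambda$. For $K$ in the Gaussian case, this holds because $DX(s)$ is linear in $(Y,Z)$ and independent of $X(s)$. Since $\|\nabla p\|^2\le\lambda\|p\|^2$ on $F_\lambda$,

$$\|Rp\|\le\delta\sqrt\lambda\,\|p\|\quad(p\in F_\lambda),\qquad \|\Delta_sJv-J\Delta_\mu v\|=\|R\nabla v\|\le\delta\|\Delta_\mu v\|.\tag{3.5}$$

The second bound holds on each $E_\lambda$, and by orthogonality on the whole domain of $\Delta_\mu$.

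Let $\Pi$ be the orthogonal projection of $\mathcal H$ that keeps, within $\mathcal H_\lambda$, the modes $e^{i\nu\cdot s}$ with $|\nu|^2\ge\lambda/2$. It discards the components whose frequency drops sharply under restriction, and it commutes with derivatives in $s$.

**Lemma 3.2.** *For all square-integrable $v$ and $p$,*
$$\|(I-\Pi)Jv\|\le2\delta\|v\|,\qquad\|(I-\Pi)Kp\|\le3\delta\|p\|.$$

*Proof.* It suffices to take $v\in E_\lambda$ and $p\in F_\lambda$ with $\lambda\ge1$. By (3.5), $\|(\Delta_s+\lambda)Jv\|\le\delta\lambda\|v\|$. On the discarded modes $\Delta_s+\lambda>\lambda/2$. This proves the first bound.

For the second bound on the torus, write $p=\sum_np_ne^{in\cdot x}$. Integration in $y$ gives
$$\|(I-\Pi)Kp\|^2=\sum_n\mathbb E\big[|A^\top p_n|^2\,\mathbf 1_{|A^\top n|^2<\lambda/2}\big].$$
By (3.2) and Chebyshev's inequality, each event has probability at most $4\delta^2$. The second estimate in (3.2) also holds for complex vectors. The triangle inequality therefore bounds the $n$th term by $(2\delta+\delta)^2|p_n|^2$.

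In the Gaussian case with $\lambda=1$, the field $Kp$ has only modes with $|\nu|=1$, and nothing is discarded. Let $\lambda\ge2$. The vectors $U=\partial_jX(s)$ and $U'=\partial_jX(0)$ are independent of $X(s)$ and $X(0)$, respectively, and
$$\operatorname{Cov}(U,U')=\frac{\cos s_j}kI,\qquad \operatorname{Cov}(U,X(0))=-\operatorname{Cov}(U',X(s))=\partial_j\rho(s)I.$$
Apply Gaussian integration by parts in $U$ and then in $U'$ to $\mathbb E[(U\cdot p(X(s)))(U'\cdot p(X(0)))]$. Using Mehler's formula and summing over $j$, we obtain
$$\mathbb E[Kp(s)\cdot Kp(0)]=\rho^\lambda\|p\|^2-c\,\rho^{\lambda-2}|\nabla\rho|^2,\qquad c=\int\sum_{a,b}\partial_ap_b\,\partial_bp_a\,d\mu.$$
Here $|c|\le\|\nabla p\|^2=(\lambda-1)\|p\|^2$. Since $\Delta_s\rho=-\rho$,
$$\rho^{\lambda-2}|\nabla\rho|^2=\frac{(\Delta_s+\lambda)\rho^\lambda}{\lambda(\lambda-1)}.$$
Let $\pi_\nu\ge0$ be the Fourier coefficients of $\rho^\lambda$. By stationarity, for $|\nu|^2<\lambda/2$,
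$$\mathbb E|\widehat{Kp}(\nu)|^2=\pi_\nu\Big(\|p\|^2-c\,\frac{\lambda-|\nu|^2}{\lambda(\lambda-1)}\Big)\le2\pi_\nu\|p\|^2.$$
For a unit vector $v\in E_\lambda$, the covariance function of $Jv$ is $\rho^\lambda$. The first bound thus gives $\sum_{|\nu|^2<\lambda/2}\pi_\nu\le4\delta^2$. Hence $\|(I-\Pi)Kp\|^2\le8\delta^2\|p\|^2$. ∎

The next proposition transfers any equation in divergence form to the slice without loss of derivatives.

**Proposition 3.3.** *There is a linear map $Q$ with $\|Qp-Kp\|\le5\delta\|p\|$ and the following property. If $\partial_tu=\operatorname{div}_\mu p+\psi$ weakly, with $u\in L^\infty_tL^2$, $p\in L^2_tL^2$ and $\psi\in L^1_tL^2$, then*
$$\partial_t\Pi Ju=\operatorname{div}_sQp+\Pi J\psi.$$

*Proof.* Put $Q=K$ on $F_0$. On $F_\lambda$ with $\lambda\ge1$, put
$$Qp=\Pi Kp-\nabla_s\Delta_s^{-1}\Pi Rp.$$
By (3.4), $\operatorname{div}_sQp=\Pi J\operatorname{div}_\mu p$. On the range of $\Pi$ in $\mathcal H_\lambda$, the operator $\nabla_s\Delta_s^{-1}$ has norm at most $\sqrt{2/\lambda}$. Hence (3.5) gives

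$$\|\nabla_s\Delta_s^{-1}\Pi Rp\|\le\sqrt2\,\delta\|p\|.\tag{3.6}$$

Lemma 3.2 and orthogonality now give the bound on $Q-K$. Finally, the components of the equation satisfy $\partial_tu_\lambda=\operatorname{div}_\mu p_\lambda+\psi_\lambda$. Apply $\Pi J$ and sum over $\lambda$. ∎

#### 3.3.2. Error analysis for quasilinear parabolic PDEs

Consider, on $[0,T)$ with $T\le\infty$, the problem

$$\partial_tu=\operatorname{div}_\mu\mathbf a(t,x,\nabla u)+f\big(t,x,u,|\nabla u|,b(t,x)\cdot\nabla u\big),\qquad u(0)=g.\tag{3.7}$$

Here $\mathbf a(t,x,p)=\alpha(t,x,|p|)\,p/|p|$, a formula that makes sense for vectors $p$ of any dimension.

**Assumption 1.** The functions $\alpha$, $f$ and $b$ are Borel, and the following hold.

- $\alpha(t,x,0)=0$, and the difference quotients of $\alpha(t,x,\cdot)$ lie in $[a_0,a_1]\subset(0,\infty)$.
- $|b|\le1$.
- There is a function $\ell\ge0$ with $\int_0^T\ell^2dt\le\kappa$ such that $|f(t,x,0,0,0)|\le\ell(t)^2$. Moreover, $f$ is $\ell(t)^2$-Lipschitz in its third argument and $\ell(t)$-Lipschitz in each of the last two.

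The equation on the slice is

$$\partial_tw=\operatorname{div}_s\mathbf a(t,X,\nabla_sw)+f\big(t,X,w,|\nabla_sw|,b_X\cdot\nabla_sw\big),\qquad w(0)=g\circ X,\tag{3.8}$$

where $b_X=Kb/\max(1,|Kb|)$. If $b=0$ and $\alpha,f$ do not depend on $x$, then (3.8) is simply the periodic equation (3.7) in dimension $k$.

**Example 3.4.** Assumption 1 covers the semilinear equations of [1] with periodic boundary conditions, diffusion matrix $a(x)I$ where $a_0\le a\le a_1$, and bounded drift. It also covers the Bellman equation $\partial_tu=\Delta u-|\nabla u|$.

For $\partial_tu=\eta\Delta u+f(u)$ with $|f(0)|,|f'|\le L$, rescaling time gives $a_0=a_1=1$ and $\kappa=LT$, whatever the viscosity $\eta>0$. The heat and Allen–Cahn equations on a cube with zero boundary values, which are tested in [1], become periodic by odd reflection. For Allen–Cahn with $|g|\le1$, the maximum principle lets us truncate $f$ in both (3.7) and (3.8).

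In any dimension, $\mathbf a$ is $a_0$-strongly monotone and $a_1$-Lipschitz in $p$, because its symmetric Jacobian has eigenvalues $\partial_r\alpha$ and $\alpha/r$. The theory of monotone operators [18], with a fixed-point argument for $f$, gives unique weak solutions of (3.7) and (3.8).

Until the end of Section 4.1, $C$ depends only on $a_0$, $a_1$ and $\kappa$. Put
$$\mathcal N(e)=\sup_{t<T}\|e(t)\|+\Big(\int_0^T\|\nabla e\|^2dt\Big)^{1/2}.$$
Suppose $v$ satisfies the equation in (3.8) with an additional term $\operatorname{div}_sr_1+r_0$. Then $e=v-w$ obeys
$$\tfrac12\tfrac d{dt}\|e\|^2+a_0\|\nabla e\|^2\le(\|r_1\|+2\ell\|e\|)\|\nabla e\|+\ell^2\|e\|^2+\|r_0\|\|e\|.$$
Young's and Grönwall's inequalities yield

$$\mathcal N(e)\le C\Big[\|e(0)\|+\Big(\int_0^T\|r_1\|^2dt\Big)^{1/2}+\int_0^T\|r_0\|\,dt\Big].\tag{3.9}$$

The same estimate holds on $M$. Comparison with $v=0$ gives $\mathcal N(u)+\mathcal N(w)\le C(1+\|g\|)$.

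**Theorem 3.5.** *Suppose Assumption 1 holds. For all $d,k\ge1$ and all $g\in L^2(\mu)$, the solutions of (3.7) and (3.8) satisfy*
$$\mathcal N(w-u\circ X)\le\frac{C(1+\|g\|)}{\sqrt k},$$
*where $C$ depends only on $a_0$, $a_1$ and $\kappa$.*

*Proof.* Write $f[u]$ and $f_X[w]$ for the lower-order terms in (3.7) and (3.8), and suppress the first two arguments of $\mathbf a$. Let $v=\Pi Ju$. By Lemma 3.2,

$$\|v-Ju\|\le2\delta\|u\|,\qquad\|\nabla_sv-K\nabla u\|\le3\delta\|\nabla u\|.\tag{3.10}$$

By Proposition 3.3, $v$ satisfies the equation in (3.8) with the additional term $\operatorname{div}_sr_1+r_0$, where
$$r_1=(Q-K)\mathbf a(\nabla u)+\big[K\mathbf a(\nabla u)-\mathbf a(K\nabla u)\big]+\big[\mathbf a(K\nabla u)-\mathbf a(\nabla_sv)\big],$$
$$r_0=(\Pi-I)Jf[u]+\big[Jf[u]-f_X[Ju]\big]+\big[f_X[Ju]-f_X[v]\big].$$
In each line, the first term is bounded by Proposition 3.3 or Lemma 3.2, and the third by (3.10).

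For the middle terms, fix $(t,s)$ and condition on $X(s)$. This fixes the coefficients and $p=\nabla u(t,X(s))$, and leaves the law of $B$ unchanged. Put $r=|p|$ and $r'=|B^\top p|$. Both $B^\top\mathbf a(p)$ and $\mathbf a(B^\top p)$ are nonnegative multiples of $B^\top p$, so
$$|B^\top\mathbf a(p)-\mathbf a(B^\top p)|=|\alpha(r)r'/r-\alpha(r')|\le2a_1|r'-r|.$$
Since $|b|\le1$, we also have
$$|b_X\cdot B^\top p-b\cdot p|\le|B^\top b\cdot B^\top p-b\cdot p|+\big||B^\top b|-|b|\big|\,|p|.$$
By (3.2), the middle terms of $r_1$ and $r_0$ have norms at most $2a_1\delta\|\nabla u\|$ and $3\ell\delta\|\nabla u\|$. Altogether,
$$\|r_1\|\le10a_1\delta\|\nabla u\|,\qquad\|r_0\|\le C\delta\big(\ell^2(1+\|u\|)+\ell\|\nabla u\|\big).$$
Moreover $\|v(0)-w(0)\|\le2\delta\|g\|$. Now (3.9) and the bound on $\mathcal N(u)$ give $\mathcal N(v-w)\le C\delta(1+\|g\|)$. Combining this with (3.10) proves the theorem. ∎

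**Corollary 3.6.** *Suppose in addition that $b=0$ and that $\alpha,f$ are independent of $(t,x)$. Let $F_k$ and $S_t^k$ be the differential operator and the solution operator on $\mathbb T^k$. Assume that the trajectories in Algorithm 1 exist up to time $t<T$. Then, for every $d$,*
$$\big(\mathbb E\|\hat u(t)-u(t)\|^2\big)^{1/2}\le\|\varphi_{\theta_t}-S_t^k(g\circ X)\|+\frac{C(1+\|g\|)}{\sqrt k}.$$
*If $\|\varphi_{\theta_0}-g\circ X\|\le\varepsilon_0$, and $\|\nabla_\theta\varphi_\theta\cdot V(\theta)-F_k[\varphi_\theta]\|_{L^2(\mathbb T^k)}\le\varepsilon$ along the trajectories, then the first term is at most $C(\varepsilon_0+\varepsilon t)$.*

*Proof.* The first claim follows from (3.3) and Theorem 3.5. The second is (3.9) on $[0,t]$ with $r_1=0$. ∎

Thus the tangent-space hypothesis of [1, Assumption 2] is needed in dimension $k$ only.

In the transport experiment of [1], the field is trained and tested on networks with random weights and inputs $(\cos x_i,\sin x_i)$. Such a network can be written as

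$$g(x)=\Phi\Big(\operatorname{Re}\sum_{i=1}^dW_ie^{\mathrm ix_i}\Big),\qquad W_i\in\mathbb C^n,\tag{3.11}$$

where $\Phi$ contains the biases and all later layers. Let $\mathcal P_d$ be the law of $g$ when all real and imaginary entries of the $W_i$ are independent $N(0,1/d)$ variables, and $\Phi$ is independent of them with a fixed law. The first layer is standard Gaussian at each $x$, so $m_2=\mathbb E\|g\|^2$ does not depend on $d$. We assume it is finite.

**Corollary 3.7.** *In the setting of Corollary 3.6, let $e_k(t)$ be the root-mean-square error of the $k$-dimensional control method on initial values with law $\mathcal P_k$. If $k$ divides $d$, then Algorithm 1 with balanced slices has root-mean-square error at most*
$$e_k(t)+C(1+\sqrt{m_2})/\sqrt k$$
*on initial values with law $\mathcal P_d$.*

*Proof.* The function $g\circ X$ has the form (3.11) in dimension $k$, with the same $\Phi$. Its $j$th weight is the sum over $h(i)=j$ of $W_ie^{\mathrm iy_i}$, conjugated when $\sigma_i=-1$. Rotation and conjugation preserve the law of $W_i$, and the sums run over disjoint sets of size $d/k$. Hence $g\circ X$ has law $\mathcal P_k$. Take the root mean square of Corollary 3.6 over $g$. ∎

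In particular, if $\varphi_\theta$ has the architecture (3.11), then step 2 of Algorithm 1 is an explicit formula.

## 4. Parameter Counts and Optimality

### 4.1. A control field of dimension-independent size

Corollary 3.6 takes an accurate field in dimension $k$ as given. We now supply one.

**Theorem 4.1.** *Let the equation be as in Corollary 3.6. For every $k$ there are a model with $m\le5^k$ parameters, a Lipschitz field $V$ on $\mathbb R^m$, and a fitting rule using $km$ random point values, such that for every $d$ and every $g\in H^1(\mu)$,*
$$\sup_{t<T}\big(\mathbb E\|\hat u(t)-u(t)\|^2\big)^{1/2}\le\frac{C(1+\|g\|+\|\nabla g\|)}{\sqrt k}.$$

*Proof.* Let $P$ project onto the modes with $|\nu|^2\le k$. Let $\phi=(\phi_1,\dots,\phi_m)$ be the real orthonormal trigonometric basis of its range. Then $|\phi(s)|^2=m$, and
$$m\le e^k\Big(\sum_{j\in\mathbb Z}e^{-j^2}\Big)^k\le5^k.$$
Take $\varphi_\theta=\theta\cdot\phi$ and $V_i(\theta)=\langle F_k[\varphi_\theta],\phi_i\rangle$. This is the least-squares solution of (1.1), and it is Lipschitz by Assumption 1.

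Let $\theta_0$ be the average of $g(X(s_i))\phi(s_i)$ over $km$ independent uniform points $s_i$. The variance of this average gives $\|\varphi_{\theta_0}-PJg\|^2\le\|g\|^2/k$.

Translates of $w$ solve the same equation as $w$. Apply (3.9) to difference quotients in each variable $s_j$, square, and sum over $j$. This gives
$$\sup_t\|\nabla_sw\|^2+\int_0^T\|\nabla_s^2w\|^2dt\le C\|K\nabla g\|^2=C\|\nabla g\|^2.$$
Hence $\mathcal N(w-Pw)\le C\|\nabla g\|/\sqrt k$.

Finally, $\partial_tPw=P(F_k[Pw]+\operatorname{div}_sr_1+r_0)$ with $r_1=\mathbf a(\nabla w)-\mathbf a(\nabla Pw)$ and $r_0=f[w]-f[Pw]$. The difference $Pw-\varphi_{\theta_t}$ lies in the range of $P$, so the proof of (3.9) applies to it. We obtain $\mathcal N(Pw-\varphi_{\theta})\le C(\|g\|+\|\nabla g\|)/\sqrt k$, and Corollary 3.6 completes the proof. ∎

For initial values with a common supremum bound, all trajectories lie in a ball that does not depend on $d$. On a finite time interval, $V$ can then be replaced by a neural network whose size does not depend on $d$.

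**Remark 4.2.** No model fitted continuously on all of $\mathbb T^d$ can have this property. The products $\prod_{i\in I}\cos x_i$ with $|I|=N$ span a space of dimension $\binom dN$, on which $\|g\|_{H^1}^2=(1+N)\|g\|^2$. Suppose $m<\binom dN$. By the Borsuk–Ulam theorem, a continuous fit assigns the same parameters to some pair $\pm g$ in this space with $\|g\|_{H^1}=1$. One of the two is fitted with error at least $(1+N)^{-1/2}$. This is the argument of [19].

### 4.2. The rate is optimal

The following bound allows nonlinear slices with any distribution. Its proof uses the rank argument behind Welch's bound [20].

**Theorem 4.3.** *Let $d\ge16k$, and let $X:\mathbb T^k\to\mathbb T^d$ be any random measurable map. There is a function $g=\cos(n\cdot x)$ or $g=\sin(n\cdot x)$ with $|n|^2\le2$ such that*
$$\big\|e^{\Delta_s}(g\circ X)-(e^\Delta g)\circ X\big\|^2\ge\frac1{160k}.$$

*Proof.* Fix a realization of $X$, and work in $L^2(\mathbb T^k)$. Put $z_i=e^{\mathrm iX_i}$, and let $P_1$ be the projection of rank $2k$ onto the modes with $|\nu|=1$. For the initial value $e^{\mathrm ix_i}$, the error is at least $(e^{-1}-e^{-2})\|(I-P_1)z_i\|$. For $e^{\mathrm i(x_i-x_j)}$ with $i\ne j$, the constant mode shows that the error is at least $(1-e^{-2})|\langle z_i,z_j\rangle|$.

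If $\sum_i\|P_1z_i\|^2\le d/2$, the squared errors of the first family have average at least $1/40$. Otherwise the operator $\Sigma=\sum_i\langle\cdot,z_i\rangle z_i$ satisfies $\operatorname{tr}(P_1\Sigma)>d/2$, and therefore
$$\sum_{i\ne j}|\langle z_i,z_j\rangle|^2=\|\Sigma\|_{HS}^2-d\ge\frac{d^2}{8k}-d\ge\frac{d^2}{16k}.$$
In that case the squared errors of the second family have average at least $1/(40k)$.

The sum of the two averages is thus always at least $1/(40k)$. After taking expectations, some exponential has mean-square error at least $1/(80k)$. Take its real or imaginary part. ∎

### 4.3. Averaging over slices

For reaction–diffusion equations most of this error is variance, so averaging lowers the required dimension from $\varepsilon^{-2}$ to $\varepsilon^{-1}$.

**Proposition 4.4.** *Consider $\partial_tu=\Delta_\mu u+f(u)$ with $|f(0)|,|f'|,|f''|\le L$ and $T<\infty$. Let $\hat u_N(t,x)$ be the average of $w(t,s)$ over $N$ independent draws in step 1 of Algorithm 1. Then*
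$$\mathbb E\|\hat u_N(t)-u(t)\|_{L^1(\mu)}\le C_{L,T}(1+\|g\|)^2\Big(\frac1k+\frac1{\sqrt{kN}}\Big).$$

*Proof.* Theorem 3.5 bounds the fluctuation by the second term. For the bias, it suffices to bound $\langle w(t)-Ju(t),J\psi(t)\rangle$ for an arbitrary function $\psi(t)$ with $|\psi(t)|\le1$.

Extend $\psi$ backward in time by $-\partial_\tau\psi=\Delta_\mu\psi+f'(u)\psi$. Then $|\psi|\le e^{LT}$ and $\int\|\nabla\psi\|^2d\tau\le C_{L,T}$. Put $e=w-Ju$, $v=\Pi Ju$ and $z=\Pi J\psi$. We have
$$\langle e,J\psi\rangle=\langle w-v,z\rangle+\langle e,(I-\Pi)J\psi\rangle.$$
The last term is at most $C\delta\|e\|$, and $\langle w-v,z\rangle$ vanishes at time zero. The equations give
$$\tfrac d{d\tau}\langle w-v,z\rangle=\langle w-v,\Pi R\nabla\psi\rangle+\langle\Pi R\nabla u,z\rangle+\langle f(w)-f(Ju),\Pi J\psi\rangle-\langle e,\Pi J(f'(u)\psi)\rangle.$$

By (3.6), the first term is at most $\sqrt2\,\delta\|\nabla_s(w-v)\|\|\nabla\psi\|$. Since $R$ maps into the orthogonal complement of the range of $J$, the second equals $-\sum_\lambda\langle R\nabla u_\lambda,(I-\Pi)J\psi_\lambda\rangle$. By (3.5) and Lemma 3.2, this is at most $2\delta^2\|\nabla u\|\|\nabla\psi\|$. In the last two terms, replacing $\Pi$ by $I$ costs $C\delta\|e\|$ and leaves a Taylor remainder bounded by $C\|e\|^2$.

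Integrate in time and use Theorem 3.5 and (3.10). The total is at most $C\delta^2(1+\|g\|)^2$. ∎

## 5. Variations and Generalizations

In this section $T<\infty$, and $C$ depends only on $T$ and on the constant $L$ or $\gamma$ of the equation. Except in Corollary 5.1, $w$ solves the stated equation on $\mathbb T^k$, with the data composed with $X$. When the coefficients are independent of $x$, identity (3.3) turns each bound into a transfer result for Algorithm 1.

**Point values on the whole space.** Consider $\partial_tu=\Delta u+f(t,x,u,|\nabla u|,b\cdot\nabla u)$ on $\mathbb R^d$. Assume that $|b|\le1$, that $|f(t,x,0,0,0)|\le L$, and that $f$ is $L$-Lipschitz in each of its last three arguments, where $L\ge1$. Let $g$ be bounded and Lipschitz, so that the mild solution is bounded and continuous and has bounded gradient.

Fix $x_0$ and set
$$\varrho(\tau)=\sqrt{2T}e^{-\tau},\qquad U(\tau,y)=u\big(T-\varrho^2/2,\;x_0+\varrho y\big).$$
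With $\mu$ Gaussian, the chain rule gives

$$\partial_\tau U=\Delta_\mu U+\varrho^2f\big(T-\varrho^2/2,\;x_0+\varrho y,\;U,\;|\nabla U|/\varrho,\;b\cdot\nabla U/\varrho\big).\tag{5.1}$$

**Corollary 5.1.** *Let $w$ solve the slice equation of (5.1). The limit $\bar w=\lim_{\tau\to\infty}\int w(\tau,s)\,ds$ exists in mean square, and*
$$\mathbb E|\bar w-u(T,x_0)|^2\le C(1+\sup|g|)^2/k.$$

*Proof.* Equation (5.1) satisfies Assumption 1 on $[0,\infty)$ with $\ell=L\varrho$ and $\kappa=L^2T$. The derivative of $\int w\,ds$ is the mean of the lower-order term. The norm of that term is integrable in time because $\mathcal N(w)<\infty$, so the limit exists. Since $U(\tau)\to u(T,x_0)$ in $L^2(\mu)$, Theorem 3.5 gives the bound. ∎

**Schrödinger and wave equations.** Let $f(x,\cdot)$ be $L$-Lipschitz, with $|f(x,0)|\le L$.

**Theorem 5.2.** *For $\mathrm i\partial_tu+\Delta_\mu u=f(x,u)$,*
$$\sup_{t\le T}\|w-u\circ X\|\le C(1+\|g\|+\|\Delta_\mu g\|)/\sqrt k.$$
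*The same bound holds for $\partial_t^2u=\Delta_\mu u+f(x,u)$, with $\|\partial_tu(0)\|_{H^1}$ added in the parentheses.*

*Proof.* A mild solution of a Lipschitz semilinear equation in a Hilbert space is a strong solution if it starts in the domain of the generator [21, Theorem 6.1.6]. Grönwall's inequality gives $\|u(t+\eta)-u(t)\|\le e^{Lt}\|u(\eta)-g\|$. Hence $\|\partial_tu\|$, and by the equation also $\|\Delta_\mu u\|$, is at most $C(1+\|g\|+\|\Delta_\mu g\|)$.

By (3.5), $Ju$ solves the slice equation with a residual of norm at most $\delta\|\Delta_\mu u\|$. Duhamel's formula and Grönwall's inequality finish the proof. For the wave equation, apply the same argument to $(u,\partial_tu)$ in $H^1\times L^2$, where the linear group has norm at most $e^{t/2}$ in every dimension. ∎

**Degenerate diffusion.** From here on $M=\mathbb T^d$. Let $\alpha\ge0$ be continuous and nondecreasing with $\alpha(r)\le L(1+r)$, and put $\Psi(\xi)=\int_0^{|\xi|}\alpha(r)\,dr$. Consider
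$$\partial_tu=\operatorname{div}p,\qquad p\in\partial\Psi(\nabla u).$$
The choice $\alpha\equiv1$ is total variation flow. For $g\in H^1$ there is a unique weak solution with $\|\nabla u(t)\|\le\|\nabla g\|$. This follows by Yosida regularization [22], since the regularized flows are $L^2$ contractions that commute with translations.

**Theorem 5.3.** *For this equation, $\sup_{t\le T}\|w-u\circ X\|\le C(1+\|g\|_{H^1})\,k^{-1/4}$.*

*Proof.* At each point, $\nabla u$ and $p$ are nonnegative multiples of a common unit vector $n$. On the slice, let $n'=A^\top n/|A^\top n|$, or a fixed unit vector if $A^\top n=0$. Put $\xi'=|\nabla u|n'$ and $p'=|p|n'$, evaluated at $X(s)$. Then $p'\in\partial\Psi(\xi')$ in dimension $k$.

Let $v=\Pi Ju$. By (3.2), Lemma 3.2 and Proposition 3.3,
$$\|\nabla_sv-\xi'\|\le4\delta\|\nabla u\|,\qquad\|Qp-p'\|\le6\delta\|p\|.$$
Let $q$ be the flux of $w$. Monotonicity gives $\langle p'-q,\xi'-\nabla_sw\rangle\ge0$, so
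$$\tfrac12\tfrac d{dt}\|v-w\|^2=-\langle Qp-q,\nabla_s(v-w)\rangle\le\|Qp-p'\|\|\nabla_s(v-w)\|+\|p'-q\|\|\nabla_sv-\xi'\|.$$
The gradients of $u,v,w$ have norm at most $\|\nabla g\|$, and $p,p',q$ have norm at most $L(1+\|\nabla g\|)$. The right side is therefore at most $20L\delta(1+\|\nabla g\|)^2$. Integrate and use (3.10). ∎

Next let $\beta$ be nondecreasing and $L$-Lipschitz with $\beta(0)=0$, and consider $\partial_tu=\Delta\beta(u)$. This includes the Stefan problem and, for bounded data, the porous medium equation. The weak solution satisfies $\|u(t)\|\le\|g\|$ and $u(t)-g=\Delta\int_0^t\beta(u)\,d\tau$; see [23].

**Theorem 5.4.** *For this equation and $g\in L^2$,*
$$\Big(\int_0^T\|\beta(w)-\beta(u)\circ X\|^2dt\Big)^{1/2}\le C\|g\|\,k^{-1/4}.$$

*Proof.* Define $\Gamma=J$ on $E_0$, and $\Gamma=\Pi J-\Delta_s^{-1}\Pi R\nabla$ on $E_\lambda$ for $\lambda\ge1$. Then $\Delta_s\Gamma=\Pi J\Delta$. By (3.5) and Lemma 3.2, $\|\Gamma-J\|\le4\delta$.

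Put $v=\Pi Ju+(I-\Pi)Jg$, so that $\|v-Ju\|\le4\delta\|g\|$. Then
$$v-w=\Delta_s\zeta,\qquad\zeta(t)=\int_0^t\big(\Gamma\beta(u)-\beta(w)\big)d\tau.$$
Consequently $\int_0^T\langle v-w,\partial_t\zeta\rangle\,dt=-\frac12\|\nabla_s\zeta(T)\|^2\le0$. Replacing $v$ by $Ju$ and $\Gamma$ by $J$ gives
$$\int_0^T\langle Ju-w,\beta(Ju)-\beta(w)\rangle\,dt\le C\delta\|g\|^2.$$
The integrand is at least $L^{-1}\|\beta(Ju)-\beta(w)\|^2$. ∎

**Fully nonlinear equations.** For a symmetric matrix $H$ of any size, put
$$\lambda_+(H)=\max_{|e|\le1}e^\top He,\qquad\mathcal I(H)=\big(\lambda_+(H),\lambda_+(-H),|H|\big).$$
Let $G:\mathbb R^3\to\mathbb R$ satisfy $G(0)=0$ and be $\gamma$-Lipschitz in the maximum norm, with $\gamma<1$. This is a condition of Cordes type. Consider

$$\partial_tu=\Delta u+G\big(\mathcal I(\nabla^2u)\big).\tag{5.2}$$

An example is the Bellman equation $\partial_tu=\Delta u+\gamma\max_{|e|\le1}e^\top\nabla^2u\,e$, in which the diffusion is controlled.

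**Theorem 5.5.** *For (5.2) and $g\in H^1$, $\sup_{t\le T}\|w-u\circ X\|\le C\|\nabla g\|\,k^{-1/12}$.*

*Proof.* On a torus $\|\nabla^2e\|=\|\Delta e\|$. Testing $\partial_te-\Delta e=\psi$ with $-\Delta e$ gives

$$\|\nabla^2e\|_{L^2_tL^2}\le\|\nabla e(0)\|+\|\psi\|_{L^2_tL^2}.\tag{5.3}$$

The map $G\circ\mathcal I$ is $\gamma$-Lipschitz in the Frobenius norm. By (5.3) and the contraction principle, (5.2) has a unique solution in $L^2_tH^2$, and $\|\Delta u\|_{L^2_tL^2}\le\|\nabla g\|/(1-\gamma)$.

We have $\nabla_s^2Ju=A^\top(\nabla^2u\circ X)A$. By (3.5) and Lemma A.1, $Ju$ solves the slice equation with a residual $r$ satisfying $\|r\|\le Ck^{-1/12}\|\Delta u\|$. Put $e=Ju-w$ and $\psi=\partial_te-\Delta_se$. Then $e(0)=0$ and $\|\psi\|\le\gamma\|\nabla_s^2e\|+\|r\|$, so (5.3) yields
$$\|\psi\|_{L^2_tL^2}\le\|r\|_{L^2_tL^2}/(1-\gamma).$$
Finally, $\|e(t)\|\le\sqrt T\,\|\psi\|_{L^2_tL^2}$. ∎

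## 6. Conclusion and Future Work

For the isotropic equations treated here, the solution in any dimension is determined to mean-square accuracy $\varepsilon$ by solutions in a dimension polynomial in $1/\varepsilon$. In the uniformly parabolic case, a single slice needs dimension of order exactly $\varepsilon^{-2}$. For drift-free equations with $x$-independent coefficients, a control field has to be trained only once, in that dimension.

The results have three limitations. Each evaluation point requires its own ODE solve, so the method does not return one parameter trajectory describing the solution on all of $M$. The unconditional count $5^k$ is exponential in $\varepsilon^{-2}$, although any better $k$-dimensional model transfers through Corollary 3.6. General diffusion matrices $A(x)$ and general Hamiltonians are not covered. The optimal rates for degenerate and fully nonlinear equations also remain open.

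## Appendix A. Restriction of Hessians

Eigenvalue estimates for Gaussian sketches appear in [24, 25]. We need a version for the matrix $A$ of Definition 3.1, and we follow the usual splitting into large and small eigenvalues.

**Lemma A.1.** *For every symmetric $d\times d$ matrix $H$,*
$$\mathbb E|\mathcal I(A^\top HA)-\mathcal I(H)|^2\le Ck^{-1/6}\big(|H|+|\operatorname{tr}H|\big)^2,$$
*with an absolute constant $C$.*

*Proof.* Normalize $|H|+|\operatorname{tr}H|=1$. We first show that

$$\mathbb E\big(|A^\top HA|^2-|H|^2\big)^2\le C/k,\qquad\mathbb E\operatorname{tr}(A^\top HA)^4\le\operatorname{tr}H^4+C/k.\tag{A.1}$$

Write $AA^\top=I+N$, where $N_{ii}=0$ and $N_{ij}=\sigma_i\sigma_j\mathbf 1_{h(i)=h(j)}$ for $i\ne j$. Expand $\operatorname{tr}(A^\top HA)^r=\operatorname{tr}(H+HN)^r$. Both estimates reduce to bounding the expectations of finitely many sums
$$\sum_{i,j}\prod_{a=1}^qN_{i_aj_a}\,(H^{m_a})_{j_ai_{\pi(a)}},$$
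where $1\le q\le4$, $m_a\ge1$, and $\pi$ is a permutation.

The expectation of $\prod_aN_{i_aj_a}$ depends only on which indices coincide. It is at most $1/k$ in absolute value, and it vanishes unless every index value occurs an even number of times. By Möbius inversion, it is a combination, with coefficients $O(1/k)$, of the indicators that the indices are constant on the blocks of a partition with even blocks.

For each such partition, the remaining sum runs over the labelings of a multigraph with positive even degrees, whose edges carry powers of $H$. A vertex whose only edge is a loop contributes a factor $\operatorname{tr}H^{m_a}$, of absolute value at most one. Every other vertex lies on at least two edges. Applying Cauchy–Schwarz one vertex at a time bounds the rest by a product of Frobenius norms, which is at most one. This proves (A.1).

The first estimate in (A.1) and $(a-b)^2\le|a^2-b^2|$ give $\mathbb E(|A^\top HA|-|H|)^2\le Ck^{-1/2}$.

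It remains to treat $\lambda_+$. Let $\tau=k^{-1/6}$. Split $H=H_1+H_2$, where $H_1=U\Lambda U^\top$ contains the eigenvalues of modulus greater than $\tau$. The matrix $U$ has at most $\tau^{-2}$ orthonormal columns. Also
$$\|H_2\|_{op}\le\tau,\qquad\operatorname{tr}H_2^4\le\tau^2,\qquad|H_2|+|\operatorname{tr}H_2|\le2/\tau.$$
By (A.1) and homogeneity,
$$\mathbb E\|A^\top H_2A\|_{op}^4\le\tau^2+C\tau^{-4}/k\le Ck^{-1/3}.$$

Put $\eta=\|U^\top AA^\top U-I\|_{op}$. By (3.2), $\mathbb E\eta^2\le\tau^{-4}\delta^2=2k^{-1/3}$. The image of the unit ball under $U^\top A$ lies between the balls of radii $\sqrt{(1-\eta)_+}$ and $\sqrt{1+\eta}$. Hence $|\lambda_+(A^\top H_1A)-\lambda_+(H_1)|\le\eta$. Since $\lambda_+$ is $1$-Lipschitz in the operator norm,
$$|\lambda_+(A^\top HA)-\lambda_+(H)|\le\eta+\|A^\top H_2A\|_{op}+\tau.$$
The right side has mean square at most $Ck^{-1/6}$. The same argument applies to $-H$. ∎
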